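# Counting the Moments Needed to Pre-Train Estimators of Logit and Probit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pre-trained estimator reads a list of data moments and returns the parameters of a structural model. Because it is built before the data are seen, it must work under an unknown covariate distribution. This paper asks how many moments it needs. We study correctly specified choice models with a fixed number $p$ of bounded coefficients and with bounded, uniformly non-collinear covariates. We require a worst-case error of at most $\delta$ when the moments take their population values. The moments may be any bounded functions, collected in $T$ adaptive rounds. Let $\lambda=\log(1/\delta)/\log\log(1/\delta)$. For multinomial logit with even $p$ and fixed $T$, the minimal number of moments has exact order $\lambda^{p/(2T)}$. For odd $p$, it lies between this order and $\lambda^{(p+1)/(2T)}$. By comparison, computing the binary logit likelihood maximizer for arbitrary data in one round takes at least order $\lambda^p$ moments. With unlimited rounds, the exact order is $\log\log(1/\delta)/\log\log\log(1/\delta)$, both for logit and for binary probit with $p\ge2$. In samples of size $n$, slightly more moments than our logit upper bound at $\delta=1/n$ deliver the efficiency of maximum likelihood.

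**Keywords**: structural estimation, pre-training, neural networks, data moments, choice models, lower bounds.

# 1 Introduction

Neural networks can be trained to estimate structural models. Wei and Jiang (2021) simulate datasets from a model, reduce each to a vector of moments, and fit a network that maps the moments back to the parameters. Their neural net estimator (NNE) is trained with the covariates of one real dataset held fixed. They close by suggesting that, for a standard model, one network might be trained once and reused on any dataset. Wei and Jiang (2025) build such a pre-trained estimator for consumer search.

Pre-training asks more of the moments. When the covariate distribution is known, a change in a population moment must come from the parameter. When it is unknown, the same change may come from the covariates. Linear regression has an easy remedy, because the second moments of the covariates record everything about them that matters. For a choice model, it is unclear how many moments play this role, or whether learned moments can do much better than polynomials.

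This paper answers the question for the logit model, exactly in order of magnitude when the number of coefficients is even. It also gives bounds for probit. We let the estimator use any bounded moments and any mapping from moments to parameters. We also let it collect moments in $T$ rounds, choosing later moments after seeing earlier ones. One round describes an NNE whose inputs are data moments. Several rounds describe a network with several averaging layers, or an iterative fitting routine. Table 1 summarizes the results.

Table 1: Order of the Number of Moments Needed for Population Error $\delta$

| Task | Rounds | Necessary | Sufficient |
|---|---|---|---|
| Estimate multinomial logit | fixed $T$ | $\lambda^{p/(2T)}$ | $\lambda^{\lceil p/2\rceil/T}$ |
| Estimate binary probit, $p\ge2$ | fixed $T$ | $\lambda^{(p-1)/(11T)}$ | $\lambda^{p/T}$ |
| Estimate either model | unlimited | $\log\lambda/\log\log\lambda$ | $\log\lambda/\log\log\lambda$ |
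| Compute the binary logit likelihood maximizer for arbitrary data | 1 | $\lambda^{p}$ | not studied |

Notes: $\lambda=\log(1/\delta)/\log\log(1/\delta)$. The dimension $p$ is fixed and $\delta\to0$. Errors are worst-case over the bounded parameters and covariate distributions of Section 2.1.

Three findings stand out. First, estimating a logit model takes far fewer moments than maximizing its likelihood. For even $p$, the one-round count falls to the square root of $\lambda^p$, and no choice of moments lowers its order further. Second, $T$ rounds reduce this count to its $T$-th root. Third, with unlimited rounds, the optimal procedure reuses old moments and needs fewer than the order $\log\log(1/\delta)$ given by the quadratic convergence of Newton's method.

The main work is in the lower bounds, which cover all bounded measurable moments. We show that accurate moments must contain an approximate conditional moment restriction at every parameter value. For logit, $K$ moments with this property generate a space of dimension $O(K^2)$ that approximates a whole family of exponential functions. Such a space has to be large.

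This paper adds to the theory of neural estimators. Jiang, Wang and Yang (2026) show that averaging networks (Zaheer et al., 2017) become efficient with a slowly growing number of features, when the distribution of an observation is fully parametric. Our covariate distribution is an infinite-dimensional nuisance. Wagstaff et al. (2019) and Zweig and Bruna (2022) bound the number of features needed to represent general or specially constructed symmetric functions. Our bounds concern the parameters of standard choice models.

The closest earlier construction is by Huggins, Adams and Broderick (2017). They approximate a generalized linear log-likelihood by a polynomial of degree $M$, using $\binom{M+p}{p}$ moments for an error that is geometric in $M$. This gives order $(\log 1/\delta)^p$ moments. For logit with even $p$, we halve the exponent and show that the new exponent is optimal. Our moment condition is a multiplicative form of the logit restriction, of the kind Tan (2019) uses for doubly robust estimation. To our knowledge, its use to economize on moments is new.

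The paper is also related to statistical query learning (Kearns, 1998). Dagan and Feldman (2020) prove that interaction is needed to learn linear models in high dimension from inexact averages. We work in fixed dimension, allow exact averages, and count moments for each number of rounds. Asking for the best order of convergence per unit of information follows Kung and Traub (1974).

# 2 Learning logit parameters from moments

We first describe the models and the estimators. We then count moments for a fixed number of rounds, compare the count with that for maximum likelihood, and remove the limit on rounds.

## 2.1 Choice models and pre-trained estimators

An observation consists of a choice $y\in\{0,\dots,J\}$ and a matrix $X\in[-1,1]^{J\times p}$. Row $j$ of $X$, written $x_j'$, holds the attributes of alternative $j$. The parameter lies in $\Theta=[-1,1]^p$. In the *logit* model,

$$\Pr(y=j\mid X)=\pi_j=\frac{e^{x_j'\theta}}{\sum_{i=0}^J e^{x_i'\theta}},\qquad x_0=0 .$$

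In the *probit* model, $J=1$ and $\Pr(y=1\mid X)=\Phi(x_1'\theta)$.

The distribution $Q$ of $X$ is unknown. It belongs to the class

$$\mathcal Q=\{Q:\ \mathbb E_Q[X'X]\succeq I_p/20\},$$

which rules out near collinearity. Let $P_{\theta,Q}$ be the joint distribution of $(y,X)$.

A *moment* is the average of a bounded measurable function of $(y,X)$. A *$(K,T)$-estimator* requests at most $K$ moments in total, over at most $T$ rounds. The functions requested in a round may depend in any way on the values returned in earlier rounds. The output is any function of all the returned values. One-round estimators therefore include every network whose inputs are means, covariances or least squares coefficients built from $K$ averages.

Write $\hat\theta(P)$ for the output when all averages are taken under $P$. The *population error* is

$$\sup_{\theta\in\Theta,\ Q\in\mathcal Q}\ |\hat\theta(P_{\theta,Q})-\theta| .$$

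This is the error that remains when sampling noise is removed. Let $K_T(\delta)$ be the smallest $K$ for which some $(K,T)$-estimator has population error at most $\delta$. Define $K_\infty(\delta)$ in the same way with no limit on $T$. Throughout,

$$\lambda=\frac{\log(1/\delta)}{\log\log(1/\delta)} .$$

## 2.2 Learning in a fixed number of rounds

We first describe the intuition. One natural approach expands an estimating equation to degree $N$ in $\theta$ and records each coefficient as a moment. With $p$ coefficients, this takes about $N^p$ moments.

The logit model permits a saving. Split $\theta=(\theta^{(1)},\theta^{(2)})$ into blocks of sizes $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$, and split $x_j$ accordingly. Define

$$\psi_j(\theta)=\mathbb I\{y=j\}\,e^{-x_j^{(2)\prime}\theta^{(2)}}-\mathbb I\{y=0\}\,e^{x_j^{(1)\prime}\theta^{(1)}} .\tag{1}$$

This function has conditional mean zero at the true parameter. Each of its terms involves only one block, so its expansion has about $N^{\lceil p/2\rceil}$ coefficients. A further round can expand around the current estimate, which raises the error to the power $N$.

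The first result shows that, for even $p$, no other choice of moments improves on this order.

**Proposition 1.** *Consider the logit model and fix $p,J,T\ge1$. There are $c,C>0$ such that, for all sufficiently small $\delta$,*

$$c\,\lambda^{p/(2T)}\ \le\ K_T(\delta)\ \le\ C\,\lambda^{\lceil p/2\rceil/T}.$$

*Moreover, there is a constant $C'$, depending only on $p$ and $J$, such that for all $K,T\ge1$ every $(K,T)$-estimator has population error at least*

$$\exp\{-(C'K^{2/p})^T\log 2K\}.\tag{2}$$

The appendix contains the proofs. The lower bound is a failure of identification. We construct two parameter values, each with its own covariate distribution, that return identical moments in every round. No amount of training data or network capacity can separate them.

In this construction, $x_1$ has a density of at most $3/2$ relative to the uniform distribution on its cube. The density is at least $1/2$ on nine tenths of the cube and may vanish elsewhere. When $J\ge2$, the other alternatives have attributes equal to zero.

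## 2.3 Comparison to maximum likelihood

The saving in (1) relies on the model being correct. One might hope to obtain it without that assumption, through a better approximation of the likelihood. The next result rules this out.

**Proposition 2.** *Consider binary logit ($J=1$) with $p$ fixed. For any $K$ moments chosen in advance, there are two distributions of $(y,X)$, not both required to follow the model, with the following properties:*

*(i) their covariate distributions lie in $\mathcal Q$, and their $K$ moments agree;*

*(ii) their expected logit log-likelihoods are maximized at points of $\Theta$ that are at least $\exp\{-CK^{1/p}\log 2K\}$ apart.*

*Hence computing the likelihood maximizer to within $\delta$ for all such distributions requires at least $c\lambda^p$ moments in one round. The constants depend only on $p$.*

For even $p$, reproducing maximum likelihood thus takes at least the square of the number of moments needed to estimate $\theta$. Section 4 shows that the cheaper route can still be fully efficient.

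## 2.4 Learning in unlimited rounds

Newton's method requests a fixed number of moments per round and doubles the number of correct digits each time. It reaches error $\delta$ with order $\log\log(1/\delta)$ moments.

One can do better by spending half of the budget on a pool of polynomial moments at the start. Each round then needs only $p$ new moments to re-center the estimating equation, and the pool supplies all its higher-order terms. With a budget of $K$, there are order $K$ rounds, and each multiplies the number of correct digits by order $K^{1/p}$. This procedure has the optimal order.

**Proposition 3.** *Consider the logit model with any fixed $p,J\ge1$. As $\delta\to0$,*

$$K_\infty(\delta)\asymp\frac{\log\log(1/\delta)}{\log\log\log(1/\delta)} .\tag{3}$$

Here $\asymp$ means that the ratio of the two sides stays between positive constants.

# 3 Probit and market entry

Many structural models have normal shocks. The probit model has no obvious analog of (1), but it is connected to logit. A difference quotient of $\Phi$ approximates the normal density, and the ratio of two shifted normal densities is an exponential. Accurate probit moments can therefore be multiplied together to produce the relations that our logit argument rules out.

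**Proposition 4.** *Consider the probit model with $p\ge2$ fixed. For each fixed $T$ there are $c,C>0$ such that, for all sufficiently small $\delta$,*

$$c\,\lambda^{(p-1)/(11T)}\ \le\ K_T(\delta)\ \le\ C\,\lambda^{p/T}.$$

*With unlimited rounds, (3) holds.*

The exponent is again of order $p/T$, although we do not determine its exact value.

The lower bounds extend to the entry game in Wei and Jiang (2021), provided that the firm characteristics may have any distribution in $\mathcal Q$, their coefficients range over $\Theta$, and the competition effect may be zero. To see this, set the competition effect and the characteristics of firms $2,\dots,J$ to zero. Firm 1 then follows a probit model and the other entry decisions are independent coin flips. Every moment of the game reduces to a probit moment. We claim no upper bound for the game.

# 4 Learning from finite samples

Now let the averages be taken under the empirical distribution $P_n$ of $n$ i.i.d. observations. A single exact sample average can store many counts in its digits, so we exclude estimators that exploit such encodings. Call a sequence of estimators *$\tau$-stable* if

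$$\sup_{\theta,Q}\ \mathbb E\,|\hat\theta(P_n)-\hat\theta(P_{\theta,Q})|=O(n^{-\tau}).$$

For example, suppose a network has moment functions bounded by one. Suppose also that these functions and the output are $\Lambda$-Lipschitz in the earlier averages. Induction over rounds bounds the left side by $T(1+\Lambda)^T\sqrt{K/n}$.

**Proposition 5.** *Consider the logit model, fix $p,J,T$, and let $\lambda_n=\log n/\log\log n$.*

*(i) Fix $\tau>0$. Any $\tau$-stable sequence of $(K_n,T)$-estimators with worst-case mean error $O(n^{-\tau})$ has $K_n\ge c\,\lambda_n^{p/(2T)}$ for large $n$, where $c=c(p,J,T,\tau)>0$.*

*(ii) There is a $\frac12$-stable sequence with $K_n=O(\lambda_n^{\lceil p/2\rceil/T})$ and worst-case mean error $O(n^{-1/2})$.*

*(iii) If $K_n/\lambda_n^{\lceil p/2\rceil/T}\to\infty$, there are $(K_n,T)$-estimators such that, uniformly over $\Theta\times\mathcal Q$,*

$$\hat\theta(P_n)-\theta=\mathcal I_{\theta,Q}^{-1}\,P_n\dot\ell_\theta+o_P(n^{-1/2}),$$

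*where $\dot\ell_\theta$ is the score and $\mathcal I_{\theta,Q}$ is the Fisher information.*

For even $p$, there is thus a single threshold, $\lambda_n^{p/(2T)}$. If the number of moments has smaller order, no stable estimator converges at any polynomial rate. If it has larger order, the first-order accuracy of maximum likelihood is attainable.

# 5 Conclusion

This paper measures what an estimator must be told about a dataset when it does not know the covariate distribution. For logit with an even number of coefficients, we find the exact order of the number of moments for every fixed number of rounds. With unlimited rounds, we find it for logit in every dimension and for probit with $p\ge2$. The results show that a second pass over the data can replace a large number of fixed moments. This is consistent with the report by Wei and Jiang (2025) that reduced-form coefficients, which include logit fits, improve their estimator. Their search model is outside our results.

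Several questions remain open. Our fixed-round bounds do not match for odd $p$ or for probit. The bounds are worst-case with $p$ fixed, and a narrow family of covariate distributions may need far fewer moments. Finally, our estimators are constructed explicitly, and we have not shown that training a network will find them.

# A Appendix

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and $J$ and may change from line to line. For a multi-index $\kappa$, we write $x^\kappa$ for the corresponding monomial.

## A.1 Constructing the estimators

Let $\theta^\circ$ be the true parameter and let $\tilde\theta\in\Theta$ be the current estimate. We use three estimating functions, the first two for logit and the third for probit:

$$\Psi_1(\theta)=\mathbb E\sum_{j=1}^J x_j\psi_j(\theta),$$

$$\Psi_2(\theta)=\mathbb E\sum_{j=1}^J x_j\Big[\mathbb I\{y=j\}e^{-x_j'\tilde\theta}-\mathbb I\{y=0\}e^{x_j'(\theta-\tilde\theta)}\Big],$$

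$$\Psi_3(\theta)=\mathbb E\,x_1\frac{y-\Phi(x_1'\theta)}{\Phi'(x_1'\tilde\theta)} .$$

After conditioning on $X$, each takes the form $\mathbb E\sum_j x_jm_j[G(x_j'\theta^\circ)-G(x_j'\theta)]$. The weights satisfy $m_j\ge c$, and $G$ is either $\exp$ or $\Phi$, so $G'\ge c$ on $[-p,p]$. Multiplying by $(\theta^\circ-\theta)'$ and using $Q\in\mathcal Q$ gives, for each of the three functions,

$$\Psi(\theta^\circ)=0,\qquad |\Psi(\theta)|\ge c|\theta-\theta^\circ|\quad\text{on }\Theta .\tag{4}$$

The Taylor polynomial of degree $N$ at $\tilde\theta$ is determined by the following moments.

- For $\Psi_1$, each term depends on one block of $\theta$. At most $2p(N+1)^{\lceil p/2\rceil}$ moments are needed per round.
- For $\Psi_2$, the first term needs $p$ moments per round. The second needs the averages of $\mathbb I\{y=0\}\sum_jx_jx_j^\kappa$ for $|\kappa|\le N$. This pool of at most $CN^p$ moments does not depend on $\tilde\theta$.
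- For $\Psi_3$, the constant term needs $p$ moments per round. For $k\ge1$, the ratio $\Phi^{(k)}/\Phi'$ is a polynomial of degree $k-1$. All other terms are therefore determined by the pool $\{\mathbb Ex_1^\kappa:|\kappa|\le2N\}$, again of size at most $CN^p$.

Let $\hat\Psi$ be the estimating function computed under the available distribution, either the population or the sample. Let $\tilde\Psi$ be its Taylor polynomial, and put $\chi=\sup_{\theta,\tilde\theta}|\hat\Psi-\Psi|$. In the population, $\chi=0$. Fourier inversion gives $\sup|\Phi^{(N+1)}|\le C^N\sqrt{N!}$. So in all three cases, Taylor's theorem yields

$$|\hat\Psi(\theta)-\tilde\Psi(\theta)|\le \mathcal R(\theta):=\frac{(C|\theta-\tilde\theta|)^{N+1}}{\sqrt{N!}} .$$

Start from $\tilde\theta_0=0$. In each round, let the new estimate $\tilde\theta^+$ minimize $|\tilde\Psi|+\mathcal R$ over $\Theta$. By (4) and the minimizing property,

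$$c|\tilde\theta^+-\theta^\circ|\le|\tilde\Psi(\tilde\theta^+)|+\mathcal R(\tilde\theta^+)+\chi\le|\tilde\Psi(\theta^\circ)|+\mathcal R(\theta^\circ)+\chi\le2\mathcal R(\theta^\circ)+2\chi .$$

Put $e_t=|\tilde\theta_t-\theta^\circ|/(2\sqrt p)\le1$. For all large $N$, this gives

$$e_{t+1}\le N^{-N/4}e_t^{N+1}+C\chi .$$

Let $\bar e_0=1$ and $\bar e_{t+1}=N^{-N/4}\bar e_t^{N+1}$. For large $N$, the map $e\mapsto N^{-N/4}e^{N+1}$ is increasing with slope at most $1/2$ on $[0,1]$. Hence, for $t\ge1$,

$$e_t\le\bar e_t+C\chi,\qquad \bar e_t\le N^{-N^t/4}.\tag{5}$$

*Proof of the upper bounds in Propositions 1, 3 and 4.* Take $\chi=0$. For fixed $T$, (5) gives error at most $\delta$ once $N$ is a large multiple of $\lambda^{1/T}$. Using $\Psi_1$ for logit and $\Psi_3$ for probit gives the stated counts.

With unlimited rounds, use $\Psi_2$ or $\Psi_3$. Given a large budget $K$, take $N=\lfloor cK^{1/p}\rfloor$ so that the pool has at most $K/2$ moments, and take $T=\lfloor K/(2p)\rfloor$. By (5), the error is at most $\exp\{-\exp(cK\log K)\}$. This gives the upper bound in (3). □

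## A.2 Lemmas for the lower bounds

We first reduce both models to a binary outcome. Let $\xi$ be uniform on $\Omega=[-1,1]^d$, with distribution $U$. All integrals and norms of functions of $\xi$ refer to $U$.

- For logit, take $d=p$, $x=x_1=\xi$, and $x_2=\dots=x_J=0$. Put $F(z)=e^z/(J+e^z)$.
- For probit, take $d=p-1$ and $x=x_1=(\xi',1)'$. Put $F=\Phi$.

In both cases $\Pr(y=1\mid X)=F(x'\theta)$. Given $y\ne1$, the outcome is independent of $\xi$ and its distribution does not involve $\theta$. Every moment can therefore be replaced by one of the form $a(\xi)\mathbb I\{y=1\}-b(\xi)$ with the same conditional mean,

$$g_\theta=aF(x'\theta)-b .$$

The first lemma lowers the weight on a small set so that no function in a given space is concentrated there. It is a version of the reweighting lemma of Cohen et al. (2015).

**Lemma 1.** *Let $W$ be a space of bounded functions with dimension at most $k$, and let $0<\eta<1$. There is a function $v$ with values in $[0,1]$ such that $U(v<1)\le\eta$ and $\|vf\|_\infty\le(k/\eta)\|vf\|_1$ for all $f\in W$.*

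*Proof.* Put $\Lambda=k/\eta$ and $u_0=1$. Given $u_i>0$, let $\omega_i$ be the sum of the squares of an orthonormal basis of $W$ in $L^2(u_iU)$. Then, almost everywhere, $\omega_i=\sup_{f\ne0}f^2/\int f^2u_i$, and $\int\omega_iu_i\le k$. Set $u_{i+1}=\min(1,\Lambda/\omega_i)$.

By induction, $u_i$ decreases and $\omega_i$ increases. On $\{u_{i+1}<1\}$ we have $u_i\omega_i\ge u_{i+1}\omega_i=\Lambda$, so this set has probability at most $\eta$. These sets increase with $i$. Thus $v=(\lim u_i)^{1/2}$ satisfies $U(v<1)\le\eta$.

Passing to the limit in $u_{i+1}f^2\le\Lambda\int f^2u_i$ gives $\|vf\|_\infty^2\le\Lambda\|vf\|_2^2\le\Lambda\|vf\|_\infty\|vf\|_1$. □

The second lemma is a standard interpolation bound. For polynomials, it is the Remez inequality of Brudnyi and Ganzburg (1973), up to constants.

**Lemma 2.** *Let $H$ be smooth on $\Omega$, with directional derivatives of order $R+1$ bounded by $M$, where $R\ge1$. If $\Gamma\subset\Omega$ has Lebesgue measure at least $\nu\in(0,1]$, then*

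$$\sup_\Omega|H|\le(C/\nu)^R\sup_\Gamma|H|+C^RM/R! .$$

*Proof.* Fix a point of $\Omega$. By polar coordinates, some ray from it meets $\Gamma$ in a set of length at least $c\nu$. This set contains $R+1$ points with consecutive gaps at least $c\nu/R$. Interpolate $H$ along the ray at these points. The absolute Lagrange weights sum to at most

$$(CR/\nu)^R\sum_{i=0}^R\frac1{i!\,(R-i)!}\le(C/\nu)^R .$$

The interpolation remainder is at most $C^RM/R!$. □

We also use the following fact, obtained by expanding in products of Chebyshev polynomials. If $\Pi=\sum_\kappa\Pi_\kappa\xi^\kappa$ has degree at most $R$, with $R\ge1$, then

$$\sum_\kappa|\Pi_\kappa|\le C^R\sup_\Omega|\Pi| .\tag{6}$$

The next lemma is the key step. It limits how well ratios of functions from two small spaces can approximate exponentials.

**Lemma 3.** *Let $\mathcal A$ and $\mathcal B$ be subspaces of $L^1(U)$ with dimension at most $k$. Let $\rho,\nu\in(0,1]$ and $\rho\le|s|\le1$. Let $S\subset[-\frac12,\frac12]^d$ have Lebesgue measure at least $\nu$. Suppose that $\beta\mapsto(A_\beta,B_\beta)\in\mathcal A\times\mathcal B$ is measurable, takes finitely many values, and satisfies, for all $\beta\in S$,*

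$$\|A_\beta\|_1\le1,\qquad U(|A_\beta|\ge\rho)\ge\rho,\qquad\|A_\beta e^{s\beta'\xi}-B_\beta\|_1\le\varepsilon .$$

*Then*

$$\log\frac1\varepsilon\le C\Big(\frac{k^2}{\nu}\Big)^{1/d}\log\frac{2k}{\rho\nu}\,\log\frac2\nu .$$

*Proof. Step 1: finding a common denominator.* Set $A_\beta=B_\beta=0$ for $\beta\notin S$. Call a member of a finite list in $\mathcal A$ *spanned* if it is a combination of at most $k$ other members with coefficients in $[-1,1]$. In any list, all but at most $k$ members are spanned. Indeed, one can choose from the list a basis of its span with maximal volume and apply Cramer's rule. (This is the barycentric spanner of Awerbuch and Kleinberg, 2008.)

Let $m=\lceil2^{d+1}k/\nu\rceil$. Draw $\gamma,\zeta_0,\dots,\zeta_m$ independently and uniformly from $[-\frac12,\frac12]^d$. Given $\gamma$, the list $(A_{\zeta_i+\gamma})_{i=0}^m$ is exchangeable. So its first member fails to be spanned with probability at most $k/(m+1)\le2^{-d-1}\nu$.

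The density of $\zeta_0+\gamma$ is at least $2^{-d}$ on $S$. Hence, with probability at least $2^{-d-1}\nu$, we have $\zeta_0+\gamma\in S$ and the first member is spanned. Fix $\zeta_1,\dots,\zeta_m$ so that this bound holds conditionally.

The map $(\zeta_0,\gamma)\mapsto(\zeta_0+\gamma,\gamma)$ preserves Lebesgue measure, and $S$ has measure at most one. By Fubini's theorem, there are $\beta_0\in S$ and a set $\Gamma\subset\Omega$ of measure at least $2^{-d-1}\nu$ such that, for $\gamma\in\Gamma$,

$$A:=A_{\beta_0}=\sum_{i=1}^mc_i(\gamma)A_{\zeta_i+\gamma},\qquad\sum_i|c_i(\gamma)|\le k .$$

Multiplying by $e^{s\gamma'\xi}$ gives

$$Ae^{s\gamma'\xi}=\sum_ic_i(\gamma)\,e^{-s\zeta_i'\xi}\,A_{\zeta_i+\gamma}\,e^{s(\zeta_i+\gamma)'\xi}.$$

Thus, for every $\gamma\in\Gamma$, the function $Ae^{s\gamma'\xi}$ is within $Ck\varepsilon$ in $L^1$ of the single space

$$\mathcal E=\sum_{i=1}^me^{-s\zeta_i'\xi}\mathcal B,\qquad\dim\mathcal E\le mk\le Ck^2/\nu .$$

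*Step 2: testing against a polynomial.* Let $N$ be the smallest integer with $\binom{N+d}{d}>mk$. Then $1\le N\le C(k^2/\nu)^{1/d}$. By counting dimensions, there is a polynomial $\Pi$ of degree at most $N$ with $\sup_\Omega|\Pi|=1$ and $\int\operatorname{sign}(A)\Pi f=0$ for all $f\in\mathcal E$. Define

$$H(\gamma)=\int|A|\,\Pi\,e^{s\gamma'\xi}\,dU .$$

By Step 1, $|H|\le Ck\varepsilon$ on $\Gamma$. On $\Omega$, the directional derivatives of $H$ of order $j$ are at most $d^{j/2}e^d$. For any $R\ge N$, Lemma 2 gives

$$\sup_\Omega|H|\le(C/\nu)^Rk\varepsilon+C^R/R! .$$

With a larger $C$, the same bound holds for the Taylor polynomial of $H$ of degree $R$ at zero. By (6), it then holds for each Taylor coefficient of order at most $R$. Differentiating under the integral and applying (6) to $\Pi$,

$$\int|A|\Pi^2=\sum_\kappa\Pi_\kappa s^{-|\kappa|}\partial^\kappa H(0)\le(CN/\rho)^N\big[(C/\nu)^Rk\varepsilon+C^R/R!\big].$$

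On the other hand, Lemma 2 applied to $\Pi$, with $R=N$ and $M=0$, shows that $U(|\Pi|<(c\rho)^N)\le\rho/2$. Therefore $\int|A|\Pi^2\ge\frac12\rho^2(c\rho)^{2N}$.

Put $L=2k/(\rho\nu)\ge2$. Since $N\le L^C$, the two bounds combine to give

$$L^{-C_1N}\le(C/\nu)^Rk\varepsilon+C^R/R!$$

for some constant $C_1$. Take $R=\lceil C_2N\log L\rceil$, with $C_2$ so large that $R\ge N$ and $C^R/R!\le e^{-R}\le L^{-C_1N}/2$. Solving for $\varepsilon$ proves the lemma. □

We now show that every cube of parameters contains a point at which a given space holds no accurate conditional moment restriction. Define

$$\mu=\begin{cases}2/d&\text{for logit,}\\ 11/d&\text{for probit.}\end{cases}$$

**Lemma 4.** *Let $W$ have dimension at most $k$, with $\|f\|_\infty\le\Lambda\|f\|_1$ for all $f\in W$, where $\Lambda\ge1$. Let $0<r\le1$ and $\theta^*+[-r,r]^p\subset\Theta$. Put $L=2k\Lambda/r$ and $\varepsilon=L^{-C_3k^\mu}$, where $C_3$ is a sufficiently large constant. Then some $\theta\in\theta^*+[-r,r]^p$ satisfies*

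$$\|aF(x'\theta)-b\|_1\ge\varepsilon\max(\|a\|_\infty,\|b\|_\infty)\quad\text{for all }a,b\in W .$$

*Proof.* Suppose not. Then each $\theta$ in the cube has a pair $a,b\in W$ with

$$\max(\|a\|_\infty,\|b\|_\infty)=1,\qquad\|aF(x'\theta)-b\|_1<\varepsilon .\tag{7}$$

The inequality is an open condition on $\theta$. By compactness, we can select the pairs measurably from a finite list. One of $a,b$ has $L^1$ norm at least $1/\Lambda$, and $\|a\|_1\ge\|b\|_1-\varepsilon$. Hence $\|a\|_1\ge1/(2\Lambda)$. The constants below do not depend on $C_3$.

*Logit.* Write $\theta=\theta^*+r\beta$ with $\beta\in S=[-\frac12,\frac12]^d$. We have

$$(J+e^{x'\theta})(aF-b)=(a-b)e^{x'\theta^*}e^{r\beta'\xi}-Jb .$$

Since $a-b=a(1-F)+(aF-b)$ and $1-F\ge c$, we also have $\|a-b\|_1\ge c/\Lambda$.

Put $A_\beta=(a-b)e^{x'\theta^*}/(2e^p)$ and $B_\beta=Jb/(2e^p)$. Then $\|A_\beta\|_\infty\le1$ and $\|A_\beta\|_1\ge c/\Lambda$. So Lemma 3 applies with $s=r$, $\nu=1$, $\rho=cr/\Lambda$ and error $C\varepsilon$. It gives $\log(1/\varepsilon)\le Ck^{2/d}\log L$, which is a contradiction for large $C_3$.

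*Probit.* We use the following observation twice. Among $m+1$ bounded functions in a space of dimension at most $m$, some $f_i$ is a combination of the others with coefficients in $[-1,1]$. Consequently, for some $j\ne i$,

$$\|f_if_j\|_1\ge\|f_i\|_2^2/m\ge\|f_i\|_1^2/m .\tag{8}$$

Write $\theta^*=(\beta^*,\alpha^*)$, where $\alpha^*$ is the intercept. Fix $\beta\in[-\frac12,\frac12]^d$ and put $z_\alpha=\alpha+(\beta^*+r\beta)'\xi$.

Take $\alpha\in\alpha^*+[0,r/2]$. For $0\le i\le k$, let $(a_i,b_i)$ be the pair in (7) at intercept $\alpha+i\sqrt\varepsilon$. These parameters lie in the cube when $C_3$ is large. By (8), there are $i\ne j$ with $\|a_ia_j\|_1\ge L^{-C}$. Define

$$u_\alpha=a_ia_j,\qquad\tilde u_\alpha=\frac{a_ib_j-a_jb_i}{(j-i)\sqrt\varepsilon}.$$

Both lie in the span of products of two members of $W$, which has dimension at most $k^2$. Also $\|u_\alpha\|_\infty\le1$. By (7) and the mean value theorem,

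$$\|u_\alpha\Phi'(z_\alpha)-\tilde u_\alpha\|_1\le Ck\sqrt\varepsilon .\tag{9}$$

Now let $\alpha$ range over the points $\alpha^*+lr/(2k^2)$ for $0\le l\le k^2$. By (8), two distinct points $\alpha,\bar\alpha$ satisfy $\|u_\alpha u_{\bar\alpha}\|_1\ge L^{-C}$. The ratio

$$\frac{\Phi'(z_{\bar\alpha})}{\Phi'(z_\alpha)}=e^{(\alpha^2-\bar\alpha^2)/2}\,e^{(\alpha-\bar\alpha)\beta^{*\prime}\xi}\,e^{s\beta'\xi},\qquad s=(\alpha-\bar\alpha)r,$$

is bounded. So (9) gives

$$\Big\|u_{\bar\alpha}\tilde u_\alpha\frac{\Phi'(z_{\bar\alpha})}{\Phi'(z_\alpha)}-u_\alpha\tilde u_{\bar\alpha}\Big\|_1\le Ck\sqrt\varepsilon .$$

The difference $\alpha-\bar\alpha$ takes at most $2k^2$ values. It is therefore constant on a set $S$ of values of $\beta$ with measure at least $\nu=1/(2k^2)$. On $S$, put

$$A_\beta=c\,u_{\bar\alpha}\tilde u_\alpha\,e^{(\alpha^2-\bar\alpha^2)/2}e^{(\alpha-\bar\alpha)\beta^{*\prime}\xi},\qquad B_\beta=c\,u_\alpha\tilde u_{\bar\alpha},$$

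with the same small constant $c$. These functions lie in two fixed spaces of dimension at most $k^4$.

By (9), $A_\beta$ is within $Ck\sqrt\varepsilon$ in $L^1$ of a function that is bounded by $1/2$ and has $L^1$ norm at least $L^{-C}$. For large $C_3$, it follows that $\|A_\beta\|_1\le1$. By Markov's inequality, it also follows that $U(|A_\beta|\ge\rho)\ge\rho$ with $\rho=L^{-C}\le|s|$.

Lemma 3, with dimension $k^4$ and error $Ck\sqrt\varepsilon$, now gives

$$\log(1/\varepsilon)\le Ck^{10/d}\log(2k)\log L\le Ck^{11/d}\log L .$$

This is a contradiction for large $C_3$. □

## A.3 Proofs of the lower bounds

*Proof of the lower bounds in Propositions 1, 3 and 4.* Fix a $(K,T)$-estimator and put $k=2K+2$. We answer its requests round by round.

Let $V_t$ be the space of pairs $(a,b)$ spanned by the constant moment $(0,-1)$ and the moments requested in the first $t$ rounds. For a weight function $w$, write $\|(a,b)\|_w=\max(\|wa\|_\infty,\|wb\|_\infty)$. Put $\sigma_t=(1-2^{-t})/2$.

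We construct a parameter $\theta_t$, a density $q_t$ with respect to $U$, a weight $w_t$ with values in $[0,1]$, and a number $\varepsilon_t\in(0,1]$, with three properties.

(a) The answers in the first $t$ rounds are the expectations under $(\theta_t,q_t)$.

(b) $|\theta_t|_\infty\le\sigma_t$, $\ |q_t-w_t|\le\sigma_tw_t$, and $U(w_t<1)\le\sigma_t/5$.

(c) $\|w_tg_{\theta_t}\|_1\ge\varepsilon_t\|(a,b)\|_{w_t}$ for all $(a,b)\in V_t$.

These hold at $t=0$ with $\theta_0=0$ and $q_0=w_0=\varepsilon_0=1$. Define

$$\eta_t=\frac{2^{-t}\varepsilon_t}{20(p+2)} .$$

*Step 1: small changes can be hidden.* Take any $\theta$ with $|\theta-\theta_t|_\infty\le\eta_t$. Take any $v$ with values in $[0,1]$ and $U(v<1)\le\eta_t$, and put $w=vw_t$. We claim that there is a density $q$, with $|q-w|\le\sigma_{t+1}w$, such that $(\theta,q)$ and $(\theta_t,q_t)$ give the same expectation to every member of $V_t$.

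Since $F$ is 1-Lipschitz and bounded by one, every $(a,b)\in V_t$ satisfies

$$\|wg_\theta-w_tg_{\theta_t}\|_1\le(p+2)\eta_t\|(a,b)\|_{w_t}.$$

By (c), this implies $\|wg_\theta\|_1\ge\frac12\varepsilon_t\|(a,b)\|_{w_t}$. Consider the discrepancy

$$D(a,b)=\int g_{\theta_t}q_t-\int g_\theta\,vq_t .$$

Since $0\le q_t\le\frac32w_t$,

$$|D(a,b)|\le\tfrac32(p+2)\eta_t\|(a,b)\|_{w_t}\le2^{-t-2}\|wg_\theta\|_1 .$$

So $D$ is a bounded linear functional of $wg_\theta\in L^1(U)$. By the Hahn–Banach theorem, $D(a,b)=\int hwg_\theta$ on $V_t$ for some $h$ with $|h|\le2^{-t-2}$.

Put $q=vq_t+hw$. Then the expectations agree, and $|q-w|\le(\sigma_t+2^{-t-2})w=\sigma_{t+1}w$. In particular $q\ge0$. It integrates to one because $V_t$ contains the constant moment. This proves the claim.

*Step 2: answering the next round.* The earlier answers determine the next request, and hence $V_{t+1}$. Apply Lemma 1, with $\eta=\eta_t$, to the span $W_0$ of all functions $w_ta$ and $w_tb$ with $(a,b)\in V_{t+1}$. This gives $v$. Set $w_{t+1}=vw_t$.

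Apply Lemma 4 to $W=vW_0$, with $\Lambda=k/\eta_t$, $\theta^*=\theta_t$ and $r=\eta_t$. This gives a parameter $\theta_{t+1}$ that satisfies (c) with

$$\log(1/\varepsilon_{t+1})=C_3k^\mu\log(2k^2/\eta_t^2).\tag{10}$$

Step 1 supplies a density $q_{t+1}$ that preserves all earlier answers. Answer round $t+1$ under $(\theta_{t+1},q_{t+1})$. Then (a) holds. Property (b) holds because $\eta_t\le2^{-t-2}/5$.

*Step 3: two indistinguishable models.* After round $T$, apply Step 1 with $v=1$, moving one coordinate of $\theta_T$ by $\eta_T$. We obtain two models that return the same answers in every round and whose parameters are $\eta_T$ apart.

Both covariate distributions lie in $\mathcal Q$. Indeed, each density is at least $1/2$ on a set of probability at least $0.9$. For a unit vector $e$, the variable $Z=e'x$ satisfies $\mathbb E_UZ^2\ge1/3$ and $\mathbb E_UZ^4\le3(\mathbb E_UZ^2)^2$. By the Cauchy–Schwarz inequality, its second moment under either density is at least $(1-\sqrt{0.3})/6>1/20$.

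The population error is therefore at least $\eta_T/2$. Put $l_t=\log(2k/\eta_t)$. Since $\varepsilon_t\le1$, (10) gives

$$l_{t+1}\le l_t+\log2+\log(1/\varepsilon_{t+1})\le Ck^\mu l_t .$$

Also $l_0\le C\log2K$. So any estimator with population error at most $\delta$ satisfies

$$\log(1/\delta)\le(CK^\mu)^T\log2K .\tag{11}$$

For logit, this is (2).

Now fix $T$. If $K^{\mu T}\le\lambda$, then $\log2K=O(\log\log(1/\delta))$, and (11) shows that $K^{\mu T}$ is at least a constant multiple of $\lambda$. So in all cases $K$ is at least a constant multiple of $\lambda^{1/(\mu T)}$. This proves the fixed-round lower bounds.

With unlimited rounds, we may discard empty rounds and assume $T\le K$. Then (11) gives $\log\log(1/\delta)\le CK\log2K$, which is the lower bound in (3). □

*Proof of Proposition 2.* Let $x$ be uniform on $\Omega=[-1,1]^p$, let $F$ be the logistic function, and let $\varphi_1,\dots,\varphi_K$ be the moment functions. By counting dimensions, there is an odd polynomial $\Pi$, of degree $N\le CK^{1/p}$ and with $\sup_\Omega|\Pi|=1$, such that $\xi_1\Pi$ is orthogonal to $1$ and to every $\varphi_i(0,\cdot)$. Here $\xi_1$ is the first coordinate of $x$.

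Let $P'_\theta$ be $P_{\theta,U}$ plus the signed measure $c_1\xi_1\Pi\,dU$ placed on $\{y=0\}$. For a small constant $c_1$, this is a probability distribution. Its covariate distribution lies in $\mathcal Q$, and it has the same moments as $P_{\theta,U}$. The first coordinate of its expected score at $\theta$ is $-c_1H(\theta)$, where

$$H(\theta)=\int\xi_1^2\,\Pi\,F(x'\theta)\,dU .$$

For odd $j$, the number $2^{j+1}|F^{(j)}(0)|$ is a tangent number, hence a positive integer. By Lemma 2,

$$c^N\le\int\xi_1^2\Pi^2=\sum_{|\kappa|\text{ odd}}\Pi_\kappa\frac{\partial^\kappa H(0)}{F^{(|\kappa|)}(0)} .$$

With (6), this shows that $|\partial^\kappa H(0)|\ge c^N$ for some $|\kappa|\le N$.

The function $H$ is holomorphic and bounded by $C$ on the complex polydisc of radius $1/p$. So for small $s>0$, the Taylor polynomial of $H(s\,\cdot)$ of degree $R\ge N$ has error at most $(Cs)^R$ on $\Omega$. By (6),

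$$(cs)^N/N!\le C^R\Big[\sup_{s\Omega}|H|+(Cs)^R\Big].$$

Fix $s\le1/2$ so small that $C^R(Cs)^R\le e^{-R}$, and take $R$ to be a large multiple of $N\log2N$. It follows that $|H(\theta)|\ge(2N)^{-CN}$ for some $\theta\in s\Omega$.

Under $P_{\theta,U}$, the likelihood maximizer is $\theta$. Under $P'_\theta$, the expected log-likelihood is concave, and it is uniformly strongly concave on $\Theta$. For small $c_1$, its maximizer is therefore interior to $\Theta$. Because the score is $C$-Lipschitz, this maximizer is at least $c|H(\theta)|$ away from $\theta$. This proves (i) and (ii), and the bound $K\ge c\lambda^p$ follows as after (11). □

## A.4 Proof of the finite-sample result

*Proof of Proposition 5.* (i) By the triangle inequality, the population error is $O(n^{-\tau})$. Apply Proposition 1.

(ii) Use the construction in Appendix A.1 with $\Psi_1$. Take $N\asymp\lambda_n^{1/T}$ large enough that $\bar e_T\le1/n$. The functions averaged in $\Psi_1$ are uniformly bounded and uniformly Lipschitz in $\theta$. The bracketing maximal inequality then gives $\mathbb E\chi\le C/\sqrt n$ for every distribution (van der Vaart, 1998, Example 19.7 and Corollary 19.35). The error bound and stability both follow from (5).

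(iii) Put $h_j(X;\theta)=(x_j-\sum_i\pi_ix_i)\,e^{x_j^{(2)\prime}\theta^{(2)}}$. Checking each value of $y$ shows that

$$\dot\ell_\theta=\sum_{j=1}^Jh_j(X;\theta)\psi_j(\theta).$$

Let $\mathcal I(X;\theta)$ be the conditional information. It dominates $\sum_j\pi_0\pi_jx_jx_j'$, so $\mathcal I_{\theta,Q}\succeq cI_p$.

Let $\mathsf B_r$ be the Bernstein polynomial operator of degree $r$ in each entry of $X$. It does not increase supremum norms and commutes with derivatives in $\theta$. It converges to the identity uniformly on uniformly Lipschitz families. Define

$$S_n(\theta)=P_n\sum_j(\mathsf B_rh_j)(X;\theta)\psi_j(\theta),\qquad\hat{\mathcal I}=P_n(\mathsf B_r\mathcal I)(X;\tilde\theta_T).$$

Let $\tilde S_n$ be $S_n$ with each $\psi_j$ replaced by its Taylor polynomial of degree $N$ at $\tilde\theta_{T-1}$.

Run the estimator of part (ii). In its last round, also request all monomials in $X$ of degree at most $r$ in each entry, and their products with the Taylor coefficients of the $\psi_j$. These at most $C(r+1)^{Jp}N^{\lceil p/2\rceil}$ moments determine $\tilde S_n$ and $\hat{\mathcal I}$. Let $r\to\infty$ slowly enough to respect the budget $K_n$. Output

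$$\hat\theta=\tilde\theta_T+\hat{\mathcal I}^{-1}\tilde S_n(\tilde\theta_T),$$

or $\tilde\theta_T$ if $\hat{\mathcal I}$ is singular. The following four statements hold uniformly over $\Theta\times\mathcal Q$.

First, $|\tilde\theta_T-\tilde\theta_{T-1}|\le C\min(1,\bar e_{T-1}+C\chi)$ by (5). The Taylor remainder bound then gives, for large $N$,

$$|\tilde S_n(\tilde\theta_T)-S_n(\tilde\theta_T)|\le\bar e_T+C(N+1)N^{-N/4}\chi=o_P(n^{-1/2}).$$

Second, each $\psi_j(\theta^\circ)$ has conditional mean zero. So $S_n(\theta^\circ)-P_n\dot\ell_{\theta^\circ}$ has mean zero and variance $o(1/n)$.

Third, the same conditional mean property and the uniform convergence of $\mathsf B_r$ give $\partial_\theta S_n(\theta^\circ)=-\mathcal I_{\theta^\circ,Q}+o_P(1)$. Likewise, $\hat{\mathcal I}=\mathcal I_{\theta^\circ,Q}+o_P(1)$.

Fourth, the second derivatives of $S_n$ are uniformly bounded, and $\tilde\theta_T-\theta^\circ=O_P(n^{-1/2})$.

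Expanding $S_n(\tilde\theta_T)$ around $\theta^\circ$, as in the usual one-step argument, now gives the stated representation. □
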